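# Near-optimal codebooks for generalizable quantized shallow neural nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hernandez et al. (2023) bound the cost of restricting a ReLU network to a uniform grid when the data are separated with margin $v$ by a Gaussian random-feature function. This paper determines how much can be gained by replacing the grid with an arbitrary codebook. We treat the networks on which their analysis rests, which have one hidden layer, no biases, and unit inputs in $\mathbb R^d$. For every fixed $d\ge3$, the number of distinct hidden weight values needed in the worst case is $v^{-4/15}$ up to logarithmic factors, whereas uniform grids need about $v^{-1/2}$. The lower bound holds at every width, with real output weights and a codebook fitted to the distribution. The upper bound, which carries a polynomial factor in $d$, is attained by a random codebook drawn before the data are seen. With this codebook, a polynomial-time algorithm trains a fully quantized network from $n$ samples to error $\widetilde O(d/(nv^2))$.

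*Keywords:* Quantized neural networks; Weight sharing; Generalizability; Lower bounds

## 1. Introduction

A quantized network draws its weights from a small set of numbers, called a codebook. With $m$ codewords, each weight is stored in about $\log_2m$ bits. The codebook may be a uniform grid, or it may be fitted to the task, as in the weight clustering of Han, Mao, and Dally (2015).

Hernandez, Taslimi, Lee, Liu, and Pardalos (2023) study generalization on a uniform grid of resolution $\Delta$. Their guarantees for computable solutions come from a comparison with an initial subnetwork, in which every hidden neuron reads the input directly and has no bias. Quantizing this subnetwork adds a term proportional to $\Delta^2LKd$ to their Theorem 2.17, where $L$ is the depth and $K$ the width. For a fixed penalty parameter, and ignoring logarithms, that bound is informative only when $K\gtrsim d/v^2$ and hence $\Delta\lesssim v/d$. This amounts to at least about $\log_2(1/v)$ bits per weight. Two questions remain.

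- *Question 1.* How many bits does this subnetwork need if its width, training algorithm, and codebook can all be chosen freely?
- *Question 2.* Can that number be attained by tractable training, and can a uniform grid attain it?

Classical quantization theory suggests that the codebook should matter little. For a Gaussian scalar, the best uniform and nonuniform quantizers both have mean squared error $m^{-2}$ up to a logarithm (Gray & Neuhoff, 1998).

For wide networks, the codebook changes the exponent. For fixed $d\ge3$ and $v\to0$, we obtain the following worst-case numbers of bits per hidden weight, up to additive terms of order $\ln\ln(1/v)$.

| Codebook | Necessary | Sufficient |
|---|---|---|
| Uniform grid | $\frac12\log_2\frac1v$ | $\frac12\log_2\frac1v$ |
| Arbitrary | $\frac4{15}\log_2\frac1v$ | $\frac4{15}\log_2\frac1v$ |

The first row is an elementary benchmark, and the second is the main result. Its exponent is the same for every $d\ge3$ because the hardest data sets involve only three input coordinates.

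Sections 1.1 and 1.2 cover earlier work and notation. Section 2 states the results, and Section 3 lists what remains open. The proofs are in the Appendix.

### 1.1. Related works on quantized and shallow networks

When depth may grow, a fixed number of weight values suffices for approximation (Ding, Liu, Xiong, & Shi, 2018; Beknazaryan, 2021). Question 1 therefore requires a restriction on the architecture. Gonon, Brisebarre, Gribonval, and Riccietti (2022) bound the uniform precision that preserves approximation rates. Ou, Schenkel, and Bölcskei (2024) characterize the error of finite-precision networks for univariate Lipschitz targets. Saab, Zhang, and Zhang (2026) prove lower bounds for arbitrary alphabets, but for a linear layer of fixed shape.

Ternary and binary random features can be asymptotically lossless for concentrated high-dimensional data (Tiomoko Ali, Liao, & Couillet, 2021; Akhtiamov, Ghane, & Hassibi, 2025). Here only a margin is assumed.

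The closest mathematical precedent is the rate $N^{-(d+2)/(2(d-1))}$ for approximation by $N$ unrestricted ReLU neurons. It originates in work on zonoids (Bourgain, Lindenstrauss, & Milman, 1989; Matoušek, 1996) and was brought to networks by Bach (2017). Liu, Mao, and Xu (2025) obtain it in $L^2$ for fixed, well-distributed neurons. These results count neurons, whereas we count the scalars from which neurons are assembled. To our knowledge, the optimal exponent in that count was not known.

Our upper bound starts from a product-form Monte Carlo estimator (Kuntz, Crucinio, & Johansen, 2022), whose error with $m$ values per coordinate is normally of order $m^{-1/2}$. The new step is to recognize the leading terms of its Hoeffding (1948) decomposition as a smaller target of the same type, which a fresh set of codewords can then remove. As in the zonoid literature, we exploit the fact that a ReLU is linear away from its kink. The clipping and iteration resemble the argument of de Leeuw, Kahane, and Katznelson (1977).

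The lower bound combines the sign-pattern counting of Bartlett, Maiorov, and Meir (1998) with a Radon-type representation, as used by Ongie, Willett, Soudry, and Srebro (2020).

### 1.2. Notation and network architecture

Throughout, $d\ge3$, $\mathcal X$ is the unit sphere of $\mathbb R^d$, and $\gamma$ is the standard Gaussian measure on $\mathbb R^d$. Let $\sigma(t)=\max\{t,0\}$ and $\sigma_x(u)=\sigma(u^\top x)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_t$ for the $L^t$ norm of a random variable. The letter $C$ denotes universal constants that may change from line to line.

For a finite codebook $A\subset\mathbb R$, let $\mathcal N(A)$ consist of all networks

$$F(x)=w_0^\top x+\sum_{j=1}^{N}\alpha_j\,\sigma(w_j^\top x),\qquad w_1,\dots,w_N\in A^d. \tag{1.1}$$

The width $N$, the output weights $\alpha_j\in\mathbb R$, and the skip connection $w_0\in\mathbb R^d$ are unrestricted. This is the form produced by Algorithm 1 of Hernandez et al. (2023). By homogeneity, it also allows a separate positive scale for each neuron.

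For a random pair $(x,y)\in\mathcal X\times\{-1,1\}$, put $\operatorname{err}(F)=\mathbb P[yF(x)\le0]$. Ties count as errors, so that the zero network is not a solution.

## 2. Main results

We use the data model in Assumption 2.7 of Hernandez et al. (2023). Let

$$\mathcal G=\Big\{g:\ g(x)=\int C_g(u)\,\sigma(u^\top x)\,\gamma(du),\quad \sup_u|C_g(u)|\le1\Big\}.$$

**Assumption 2.1.** For a given $v\in(0,1/4]$, there is $g\in\mathcal G$ such that $y\,g(x)\ge v$ almost surely.

### 2.1. A lower bound for all codebooks

**Theorem 2.2.** *There is a universal $c_1>0$ with the following property. For every $d\ge3$ and $m\ge2$, some distribution satisfies Assumption 2.1 with*

$$v=c_1\,m^{-15/4}(\ln m)^{-1/2}$$

*and has $\operatorname{err}(F)>1/4$ for every $A$ with $|A|\le m$ and every $F\in\mathcal N(A)$.*

The distribution is chosen before the codebook. The theorem therefore covers learned codebooks, every training algorithm, and every sample size.

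### 2.2. A codebook that attains the exponent

Fix a sufficiently large universal constant $C_*$.

**Algorithm 1.** A data-independent codebook for accuracy $\varepsilon\in(0,1/2]$

**Step 1.** Set
$$\ell=\lceil C_*\ln(d/\varepsilon)\rceil,\qquad q=d\ell,\qquad k=\lceil q^2\varepsilon^{-4/15}\rceil,\qquad M=q^{13}k.$$

**Step 2.** Define a law $\mu$ on $\mathbb R$ as follows. With probability $1-1/d$, draw a standard normal number. Otherwise draw $\pm e^U$, with a fair sign and $U$ uniform on $[-2\ell,2\ell]$.

**Step 3.** For each round $r=0,\dots,\ell-1$ and coordinate $i=1,\dots,d$, independently draw a pool $A_{r,i}$ of $M$ i.i.d. numbers from $\mu$. Output the union $A$ of the pools.

**Theorem 2.3.** *The output of Algorithm 1 satisfies*

$$|A|\le2q^{16}\varepsilon^{-4/15}\le C\big(d\ln(d/\varepsilon)\big)^{16}\varepsilon^{-4/15}.$$

*For each fixed $g\in\mathcal G$, with probability at least $1-e^{-q}$, some $F\in\mathcal N(A)$ satisfies $\sup_{\mathcal X}|F-g|\le\varepsilon$.*

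Let $m^*(d,v)$ be the least positive integer $m$ such that every distribution satisfying Assumption 2.1 admits a codebook with $|A|\le m$ and a network $F\in\mathcal N(A)$ with $\operatorname{err}(F)\le1/4$. A network whose uniform distance from $g$ is less than $v$ makes no errors. The two theorems thus give the following.

**Corollary 2.4.** *There is a universal $c_2>0$ such that, for all $d\ge3$ and $v\in(0,1/4]$,*

$$c_2\,v^{-4/15}\big(\ln(1/v)\big)^{-2/15}\le m^*(d,v)\le C\big(d\ln(d/v)\big)^{16}v^{-4/15}.$$

*For fixed $d\ge3$, as $m\to\infty$,*

$$\sup_{g\in\mathcal G}\ \inf_{|A|\le m}\ \inf_{F\in\mathcal N(A)}\ \sup_{\mathcal X}|F-g|=m^{-15/4}(\ln m)^{O(1)}.$$

**Remark 2.5.**

1. The exponent can be read off from coordinate subspaces. On inputs supported on $s$ coordinates, a codebook supplies at most $m^s$ distinct neurons. The rate recalled in Section 1.1 then suggests an error of $m^{-s(s+2)/(2(s-1))}$. For $s=2,3,4,5,\dots$, these exponents are $4,\frac{15}4,4,\frac{35}8,\dots$, with the minimum at $s=3$. Theorem 2.3 shows that the product structure of $A^d$ creates no worse obstruction.
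2. Corollary 2.4 identifies the exponent whenever $d=v^{-o(1)}$. The power $16$ has not been optimized, and the result makes no claim of an advantage at practical bit widths.
3. The codewords need little precision. The network in the proof has $\sum_j|\alpha_j|\le8$. Rounding all codewords to multiples of $\varepsilon/(4\sqrt d)$ therefore adds at most $\varepsilon$ to its error.

### 2.3. A training algorithm and its guarantee

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. samples with $n\ge2$, and let $\beta\in(0,1/2)$. The following procedure applies boosting (Freund & Schapire, 1997) to neurons sampled from the codebook.

**Algorithm 2.** Training a fully quantized network for a given margin $v$

**Step 1.** Run Algorithm 1 with $\varepsilon=v/2$. Set
$$\Lambda=2\ell\sqrt d,\qquad \vartheta=\frac{v}{16\ell\Lambda},\qquad K=\lceil2\vartheta^{-2}\ln(n/\beta)\rceil,\qquad T=\lfloor2\vartheta^{-2}\ln n\rfloor+1.$$

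**Step 2.** Draw $K$ independent candidates $w$. For each, choose a round $r$ uniformly and then choose $w$ uniformly from $A_{r,1}\times\dots\times A_{r,d}$. Discard candidates with $\|w\|>\Lambda$.

**Step 3.** Start from $F_0=0$. For $t=1,\dots,T$, put $F_t=F_{t-1}+\phi$, where $\phi(x)=\pm\sigma(w^\top x)$ is a signed candidate maximizing
$$\sum_{i=1}^n y_i\phi(x_i)\exp\big(-\vartheta y_iF_{t-1}(x_i)/\Lambda\big).$$
Output $F_T$, or the zero network if no candidate remains.

**Theorem 2.6.** *Suppose that Assumption 2.1 holds. Algorithm 2 uses a number of real operations and random draws polynomial in $n$, $d$, $1/v$, and $\ln(1/\beta)$. Its output has hidden weights in $A$ and output weights in $\{-1,1\}$. With probability at least $1-2\beta-e^{-q}$,*

$$\operatorname{err}(F_T)\le\frac{T\ln(2K)+\ln(1/\beta)}{n}=\widetilde O\Big(\frac{d}{nv^2}\Big).$$

Thus a nearly minimal codebook is compatible with tractable training. The corresponding statistical term in Theorem 2.17 of Hernandez et al. (2023) is $\widetilde O(d/(n^{1/4}v^2))$, although that theorem concerns a broader set of solutions.

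### 2.4. Comparison with uniform and floating-point grids

Call $A$ *$\rho$-separated* if $|a|\ge(1+\rho)|b|$ whenever $a,b\in A$ and $|a|>|b|>0$.

**Proposition 2.7.**

*(a) There is a universal $c_3>0$ such that, for each $\rho\in(0,1]$, some distribution satisfies Assumption 2.1 with $v=c_3\rho^2$ and has $\operatorname{err}(F)\ge1/3$ for every $\rho$-separated $A$ and every $F\in\mathcal N(A)$.*

*(b) Let $\varepsilon\in(0,1/2]$ and $A=\Delta\{-I,\dots,I\}$, where $\Delta=\sqrt\varepsilon$ and $I\Delta\ge\sqrt{2\ln(8d/\varepsilon^2)}$. Every $g\in\mathcal G$ is within $\varepsilon$ of some $F\in\mathcal N(A)$, uniformly on $\mathcal X$.*

**Remark 2.8.** The grid $\Delta\{-I,\dots,I\}$ is $(1/I)$-separated, and a standard $B$-bit binary floating-point format is $2^{-B}$-separated. Both therefore need at least $\frac12\log_2(1/v)-O(1)$ bits. Part (a) is an elementary gap argument, related to the obstruction for sparse vectors in one-bit sensing (Ai, Lapanowski, Plan, & Vershynin, 2014). It also shows that a near-optimal codebook must, for some targets, contain pairs of nearly equal magnitude.

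## 3. Conclusions

For bias-free shallow ReLU networks in fixed dimension $d\ge3$, margin $v$ requires $v^{-4/15}$ weight values in the worst case, up to logarithmic factors. A random codebook attains this number and supports polynomial-time training. Asymptotically, it uses $8/15$ of the bits per hidden weight that a uniform grid requires.

Three questions are not settled here:

- What is the exponent when $d$ grows polynomially in $1/v$?
- Can one codebook of near-optimal size serve all $g\in\mathcal G$ simultaneously?
- What is the exponent when biases from the codebook are added to (1.1) while the inputs remain on the sphere?

## Appendix

### A.1. Proof of Theorem 2.2

**Proof.** We label a planar grid at random. Step 1 shows that the labels are hard for all small codebooks. Steps 2 and 3 show that they have the stated margin.

Let $R=\lceil\sqrt{\lambda_0m^3}\rceil$ for a large universal $\lambda_0\ge2$, and put $N=R^2$. List the points of $\{1/R,2/R,\dots,1\}^2$ as $z_1,\dots,z_N$, and set

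$$x_i=\frac{(z_i,1,0,\dots,0)}{\sqrt{1+\|z_i\|^2}}.$$

Draw independent fair signs $y_i$. The distribution will be uniform on the pairs $(x_i,y_i)$.

**Step 1.** We use Warren's bound in the form given by Goldberg and Jerrum (1995). If $P\ge V$, then $P$ real polynomials of degree at most $D$ in $V$ variables realize at most $(8eDP/V)^V$ sign vectors in $\{-1,0,1\}^P$.

Write $A=\{a_1,\dots,a_m\}$, allowing repetitions. Merge neurons whose first three weights agree. Then $F(x_i)$ has the sign of

$$w_0^\top(z_i,1)+\sum_{j\in\{1,\dots,m\}^3}\alpha_j\,\sigma\big((a_{j_1},a_{j_2},a_{j_3})^\top(z_i,1)\big),\qquad w_0\in\mathbb R^3.$$

The $Nm^3$ arguments of $\sigma$ are linear in $(a_1,\dots,a_m)$, so they have at most $(8eNm^2)^m$ sign vectors. Once such a vector is fixed, the $N$ outputs are polynomials of degree at most two in $m^3+m+3\le2m^3$ variables.

Write $N=\lambda m^3$, so that $\lambda\ge\lambda_0$. Over all codebooks and networks, the number of output sign vectors is at most

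$$(8e\lambda m^5)^m(8e\lambda)^{2m^3}\le\exp\big(4m^3\ln(8e\lambda)\big).$$

By Hoeffding's inequality, a fixed sign vector makes at most $N/4$ errors with probability at most $e^{-N/8}$. For large $\lambda_0$, a union bound shows that, with probability at least $3/4$, every network has error greater than $1/4$.

**Step 2.** Put $\delta=1/(4R)$ and

$$f(z)=\sum_{i=1}^Ny_i\big(1+\|z-z_i\|^2/\delta^2\big)^{-3/2}.$$

At most $8t$ grid points lie at sup-distance $t/R$ from a given one. Hence

$$y_if(z_i)\ge1-\sum_{t\ge1}8t(4t)^{-3}\ge3/4. \tag{A.1}$$

We next write $f$ as a Gaussian mixture of neurons. Let $H(t)=\operatorname{Re}(1+\mathrm it)^{-2}$ and $e_\theta=(\cos\theta,\sin\theta)$. For $a>0$,

$$\frac1\pi\int_0^\pi\frac{d\theta}{a+\mathrm ir\cos\theta}=(a^2+r^2)^{-1/2}.$$

Differentiating at $a=1$ and using that $H$ is even gives

$$\frac1\pi\int_0^\pi H(e_\theta^\top z)\,d\theta=(1+\|z\|^2)^{-3/2}.$$

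Moreover, $|H''(t)|\le6(1+t^2)^{-2}$ and $|H'''|\le24$. Integration by parts gives $H(t)=\int\sigma(t-b)H''(b)\,db$. Consequently,

$$f(z)=\int_0^\pi\!\!\int_{\mathbb R}\sigma(e_\theta^\top z-b)\,\Psi(\theta,b)\,db\,d\theta,\qquad \Psi(\theta,b)=\frac1{\pi\delta^2}\sum_iy_iH''\Big(\frac{b-e_\theta^\top z_i}{\delta}\Big).$$

Parametrize the half-space $u_2>0$ by $(u_1,u_2,u_3)=r(e_\theta,-b)$ with $r>0$. The Jacobian is $r^2$, and $\int_0^\infty r^3e^{-r^2(1+b^2)/2}dr=2(1+b^2)^{-2}$. Define

$$h(u)=\tfrac12(2\pi)^{3/2}(1+b^2)^2\,\Psi(\theta,b)$$

on this half-space, and $h=0$ elsewhere. Then

$$\int h(u)\,\sigma(u^\top x_i)\,\gamma(du)=\frac{f(z_i)}{\sqrt{1+\|z_i\|^2}}. \tag{A.2}$$

**Step 3.** It remains to bound $h$. If $|b|\ge3$, then $|b-e_\theta^\top z_i|\ge|b|/2$. This gives $|\Psi|\le CN\delta^2b^{-4}\le Cb^{-4}$, so $|h|\le C$ there.

Now let $|b|\le3$. A strip of width $\delta$ contains at most $R$ grid points, since it contains at most one in each row or at most one in each column. Therefore

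$$\sum_iH''\big((b-e_\theta^\top z_i)/\delta\big)^2\le CR\sum_{t\ge0}(1+t^2)^{-4}\le CR.$$

The function $\delta^2\Psi$ is $CR^3$-Lipschitz in $(\theta,b)$. Apply Hoeffding's inequality on an $R^{-3}$-net of $[0,\pi]\times[-3,3]$ with at most $CR^6$ points. With probability at least $3/4$, we get $\delta^2|\Psi|\le C\sqrt{R\ln R}$ throughout this rectangle. On that event,

$$\sup|h|\le CR^{5/2}\sqrt{\ln R}\le Cm^{15/4}\sqrt{\ln m}.$$

Fix labels for which both this event and the event of Step 1 occur, and take $C_g=h/\sup|h|$. Equations (A.1) and (A.2) give the required margin. □

### A.2. Proof of Theorem 2.3

The constants $C$ below do not depend on $C_*$. Taking $C_*$ large makes $\ell$ and $q$ exceed any prescribed universal constant and ensures $\ln M\le q$. We also use $d\le q$, $k\ge q^2$, and $k/M=q^{-13}$.

Let $\varphi$ be the standard normal density. With respect to $da/|a|$ on $\mathbb R\setminus\{0\}$, the law $\mu$ has density

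$$p(a)=(1-1/d)\,|a|\varphi(a)+\frac1{8q}\mathbb 1\big(e^{-2\ell}\le|a|\le e^{2\ell}\big).$$

Put $Q=\mu^{\otimes d}$. Three properties will be needed.

- **(P1)** $\gamma\le(1-1/d)^{-d}Q\le4Q$.
- **(P2)** For every interval $I$, $\mu\{a:\ln|a|\in I\}$ is at most the length of $I$. This holds because $p\le1/2$.
- **(P3)** On each component of $\{e^{-2\ell}\le|a|\le e^{2\ell}\}$, we have $p\ge1/(8q)$, and $\ln p$ is $8q$-Lipschitz in $\ln|a|$. This holds because $|a(1-a^2)|\varphi(a)\le1$.

Let $\eta=q^{-2}$. For $0\le r\le\ell$, define

$$\mathcal B_r=\{u:\ e^{-\ell-4r\eta}\le|u_i|\le\ell e^{4r\eta}\text{ for all }i\}.$$

On these sets, $e^{-\ell-1}\le|u_i|\le2\ell$ and $\|u\|\le2\ell\sqrt d\le2q$.

Consider the $d$ pools of one round. Let $\hat\mu_i$ be their empirical measures and $\hat Q=\bigotimes_i\hat\mu_i$. We write $Q(f)$ for $\int f\,dQ$. For $S\subseteq\{1,\dots,d\}$, let $U_Sf$ be the integral of $f$ against $\hat\mu_i-\mu$ in each coordinate $i\in S$ and against $\mu$ in the others. Expanding the product gives the Hoeffding decomposition

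$$\hat Q(f)-Q(f)=\sum_{S\ne\emptyset}U_Sf. \tag{A.3}$$

For an index set $J$, put

$$[f]_J=\sup_{u_J}\Big(\int|f|^2\,d\mu^{\otimes J^c}\Big)^{1/2}.$$

The first lemma is a standard type of moment bound (see Giné, Latała, & Zinn, 2000). We prove the form that we use.

**Lemma A.1.** *If $f$ is bounded and measurable, $|S|=s$, and $t\ge\max\{2,\ln M\}$, then*

$$\|U_Sf\|_t\le(Ct)^s\max_{J\subseteq S}M^{-(s+|J|)/2}[f]_J.$$

**Proof.** For independent centered vectors $Y_j$ in a separable Hilbert space and $t\ge2$, Theorem 4.1 of Pinelis (1994) gives

$$\Big\|\sum_jY_j\Big\|_t\le C\Big(\sqrt t\,\big(\textstyle\sum_j\mathbb E|Y_j|^2\big)^{1/2}+t\,\big\|\max_j|Y_j|\big\|_t\Big).$$

Since $M^{1/t}\le e$, i.i.d. vectors $X_1,\dots,X_M$ therefore satisfy

$$\Big\|\frac1M\sum_j(X_j-\mathbb EX_j)\Big\|_t\le Ct\big(M^{-1/2}\|X_1\|_2+M^{-1}\|X_1\|_t\big). \tag{A.4}$$

By Jensen's inequality, we may integrate out the coordinates outside $S$ and assume that $f$ depends only on $u_S$. We use induction on $s$, allowing $f$ to take values in any separable Hilbert space $\mathcal H$. The case $s=0$ is trivial.

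Write $S=S'\cup\{i\}$ with $i\notin S'$. Apply (A.4) to pool $i$ conditionally on the others, and then take the $L^t$ norm over those other pools. This yields

$$\|U_Sf\|_t\le Ct\Big(M^{-1/2}\|U_{S'}\tilde f\|_t+M^{-1}\sup_a\|U_{S'}f(\cdot,a)\|_t\Big),$$

where $\tilde f(u_{S'})=f(u_{S'},\cdot)$ takes values in $L^2(\mu;\mathcal H)$. By induction, the first term is controlled by the sets $J\not\ni i$ and the second by the sets $J\ni i$. □

The next lemma is the main step. It says that one round of pools represents a target up to a remainder of the same type and half the size.

**Lemma A.2.** *Let $0\le r<\ell$, and let $h$ be a fixed measurable function with $|h|\le1$ that vanishes outside $\mathcal B_r$. There is a function $h^+$, depending measurably on the pools, such that $|h^+|\le1$, $h^+$ vanishes outside $\mathcal B_{r+1}$, and*

$$\big\|Q(h\sigma_x)-\hat Q(h\sigma_x)-\tfrac12Q(h^+\sigma_x)\big\|_q\le\varepsilon/q\qquad\text{for every }x\in\mathcal X.$$

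**Proof.** For a set $S$ of size $1\le s\le7$, define

$$\delta=\delta_s=\begin{cases}k^{-3},&s=1,\\ k^{-s/(s-1)},&2\le s\le7.\end{cases}$$

In all cases $\delta\le\eta$. Let $\tau$ be uniform on $[1-\eta,1+\eta]$. For $i\in S$, let $\zeta_i$ be uniform on $[1-\delta,1+\delta]$, and put $\zeta_i=1$ for $i\notin S$. All these variables are independent. Define the smoothed neuron and its error by

$$\sigma_x^S(u)=\mathbb E\,\sigma_x(\tau\zeta_1u_1,\dots,\tau\zeta_du_d),\qquad E_x^S=\sigma_x^S-\sigma_x.$$

By (A.3),

$$\hat Q(h\sigma_x)-Q(h\sigma_x)=\sum_{|S|\ge8}U_S(h\sigma_x)-\sum_{1\le|S|\le7}U_S(hE_x^S)+\sum_{1\le|S|\le7}U_S(h\sigma_x^S). \tag{A.5}$$

The first three steps treat these sums in order. In each, we bound the number of sets of size $s$ by $q^s$.

**Step 1.** Since $|h\sigma_x|\le2q$, Lemma A.1 bounds the $L^q$ norm of the first sum by

$$2q\sum_{s\ge8}(Cq^2M^{-1/2})^s\le k^{-4}.$$

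**Step 2.** Homogeneity and $\mathbb E\tau=1$ give

$$\sigma_x^S(u)=\mathbb E\,\sigma\Big(u^\top x+\sum_{i\in S}(\zeta_i-1)u_ix_i\Big).$$

Let $\omega=\max_{1\le i\le d}|u_ix_i|$. The perturbation is centered and has magnitude at most $7\delta\omega$. Thus $|hE_x^S|\le14q\delta$. Since $\sigma$ is linear on each half-line, $E_x^S(u)\ne0$ also forces $|u^\top x|<7\delta\omega$.

In that case the largest term of $u^\top x$ is nearly cancelled. As $7\delta\le1/2$, a second index has $|u_jx_j|\ge\omega/(2d)$. Hence *at least two* indices $j$ satisfy

$$|u^\top x|<14d\delta\,|u_jx_j|. \tag{A.6}$$

Fix all coordinates except $u_j$, and put $b=u^\top x-u_jx_j$ and $\kappa=14d\delta\le1/2$. Event (A.6) implies

$$(1-\kappa)|u_jx_j|<|b|<(1+\kappa)|u_jx_j|.$$

It is therefore empty or confines $\ln|u_j|$ to an interval of length at most $4\kappa$. By (P2), its probability is at most $56d\delta$.

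If $|J|\le1$, one of the two indices lies outside $J$. For every value of $u_J$, the conditional probability that $E_x^S\ne0$ is then at most $56d^2\delta$. We conclude that

$$[hE_x^S]_J\le Cq^2\delta^{3/2}\quad(|J|\le1),\qquad [hE_x^S]_J\le Cq\delta\quad(|J|\ge2).$$

Lemma A.1 now gives

$$\|U_S(hE_x^S)\|_q\le Cq^2(Cq^{-11/2})^s\max\big\{k^{-s/2}\delta^{3/2},\ k^{-s/2-1}\delta\big\}.$$

For $s=1$, both entries of the maximum are at most $k^{-4}$. For integers $s\ge2$, their exponents satisfy

$$\frac s2+\frac{3s}{2(s-1)}=\frac{s(s+2)}{2(s-1)}\ge\frac{15}4,\qquad \frac s2+1+\frac s{s-1}\ge4.$$

Summing over $S$, the second sum in (A.5) has $L^q$ norm at most $k^{-15/4}$.

**Step 3.** We show that the third sum equals $Q(D\sigma_x)$ for a small random function $D$ that does not depend on $x$.

Let $\chi(z)=\frac z{2\delta}\mathbb 1(|z-1|\le\delta)$. Condition on $u_S=a$ and on $\tau$, and put $w_i=\tau\zeta_iu_i$. With respect to $dw_i/|w_i|$, the variable $w_i$ has density $\chi(w_i/(\tau a_i))$ if $i\in S$, and density $p(w_i/\tau)$ otherwise. Therefore

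$$\int(h\sigma_x^S)(a,u_{S^c})\,d\mu^{\otimes S^c}=\int\sigma_x(w)\,\Gamma_S(w,a)\,Q(dw), \tag{A.7}$$

where

$$\Gamma_S(w,a)=\mathbb E_\tau\Big[h(a,w_{S^c}/\tau)\prod_{i\in S}\frac{\chi(w_i/(\tau a_i))}{p(w_i)}\prod_{j\notin S}\frac{p(w_j/\tau)}{p(w_j)}\Big].$$

Because $|\ln(\tau\zeta_i)|\le4\eta$, this kernel vanishes unless $w\in\mathcal B_{r+1}$.

We first bound its size. For $w\in\mathcal B_{r+1}$, property (P3) bounds the second product by $\exp(16dq\eta)\le2$ and the first by $(8q/\delta)^s$. For any one $i\in S$, the condition $\chi(w_i/(\tau a_i))\ne0$ confines $\ln\tau$ to an interval of length at most $4\delta$. That event has probability at most $4\delta/\eta$. Since $s\le7$,

$$|\Gamma_S(w,a)|\le Cq^{s+2}\delta^{1-s}.$$

Averaging over the common scale $\tau$ has saved a factor $\delta$ here, and it caused no error in Step 2.

We next bound the support in $a$. If $\Gamma_S(w,a)\ne0$, then

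$$\big|\ln|a_i/a_{i'}|-\ln|w_i/w_{i'}|\big|\le4\delta\qquad\text{for all }i,i'\in S.$$

Fix $w$ and the coordinates $a_J$, where $J\subseteq S$. Put $j=|J|$ and $j_*=\max\{j,1\}$. By (P2), the remaining coordinates meet these constraints with probability at most $(8\delta)^{s-j_*}$. (When $j=0$, first condition on any one coordinate.) Hence

$$[\Gamma_S(w,\cdot)]_J\le Cq^{s+2}\delta^{1-(s+j_*)/2}\le Cq^{s+2}k^{(s+j)/2}.$$

To check the last inequality, consider three cases.

- If $s=1$, the power of $\delta$ is zero.
- If $s\ge2$ and $j=0$, then $\delta^{(1-s)/2}=k^{s/2}$.
- If $s\ge2$ and $j\ge1$, put $t=(s+j)/2\le s$. Then $\delta^{1-t}=k^{s(t-1)/(s-1)}\le k^t$.

Define $D(w)=\sum_{1\le|S|\le7}U_S\Gamma_S(w,\cdot)$. By (A.7) and Fubini's theorem, the third sum in (A.5) equals $Q(D\sigma_x)$. Lemma A.1, with moment order $q^2$, gives for every $w$

$$\|D(w)\|_{q^2}\le\sum_{s=1}^7q^s\,(Cq^2)^s\,Cq^{s+2}\,q^{-13s/2}\le Cq^{-1/2}\le\frac1{2e}.$$

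**Step 4.** Let $h^+$ be $-2D$ clipped to $[-1,1]$. It vanishes outside $\mathcal B_{r+1}$, and

$$|D+h^+/2|=\max\{|D|-1/2,\,0\}\le(2|D|)^q.$$

By Step 3, $\|D(w)+h^+(w)/2\|_q\le e^{-q}$ for each $w$. Minkowski's inequality then gives $\|Q((D+h^+/2)\sigma_x)\|_q\le2qe^{-q}$.

Combining this with (A.5) and Steps 1 and 2, the norm in the lemma is at most

$$2k^{-15/4}+2qe^{-q}\le2\varepsilon q^{-15/2}+2qe^{-q}\le\varepsilon/q.\qquad\square$$

**Proof of Theorem 2.3.** The size bound follows from $|A|\le d\ell M=q^{14}k$.

Put $h_0=\frac14C_g\,\frac{d\gamma}{dQ}\,\mathbb 1_{\mathcal B_0}$. By (P1), $|h_0|\le1$. The Cauchy–Schwarz inequality gives

$$|g(x)-4Q(h_0\sigma_x)|\le\gamma(\mathcal B_0^c)^{1/2}\le(3de^{-\ell})^{1/2}.$$

Let $\hat Q_r$ be the product empirical measure of round $r$, and define $h_{r+1}=h_r^+$ using that round's pools. Since $h_r$ depends only on earlier rounds, Lemma A.2 applies conditionally. Set

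$$F(x)=4\sum_{r=0}^{\ell-1}2^{-r}\,\hat Q_r(h_r\sigma_x). \tag{A.8}$$

This network belongs to $\mathcal N(A)$, and the absolute values of its output weights sum to at most $8$. Telescoping Lemma A.2 yields

$$\|F(x)-g(x)\|_q\le(3de^{-\ell})^{1/2}+8\varepsilon/q+8q2^{-\ell}\le\frac{\varepsilon}{2e^2}.$$

By Markov's inequality, $\mathbb P[|F(x)-g(x)|>\varepsilon/2]\le e^{-2q}$ for each $x$.

The function $F$ is $16q$-Lipschitz and $g$ is $1$-Lipschitz. The sphere has an $\varepsilon/(34q)$-net with at most $(102q/\varepsilon)^d\le e^{d\ell}=e^q$ points. A union bound over this net completes the proof. □

### A.3. Proof of Theorem 2.6

**Proof.** The operation count and the form of the weights follow from the algorithm. The error bound takes three steps.

**Step 1.** Condition on the event of Theorem 2.3, so that the network (A.8) satisfies $yF(x)\ge v/2$ almost surely. It can be written as

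$$F(x)=\mathbb E_{r,w}\big[b(r,w)\,\sigma(w^\top x)\big],\qquad b(r,w)=4\ell\,2^{-r}h_r(w),$$

where $(r,w)$ is drawn as in Algorithm 2. Here $|b|\le4\ell$, and $b=0$ when $\|w\|>\Lambda$.

Let $b_j$ be the coefficient of the $j$th candidate $w_j$. By Hoeffding's inequality, except with probability $ne^{-K\vartheta^2/2}\le\beta$,

$$\frac1K\sum_{j=1}^Kb_j\,y_i\,\sigma(w_j^\top x_i)\ge v/4\qquad\text{for all }i.$$

Average these inequalities with any probability vector $(\nu_i)$. Some retained signed candidate $\phi$ must then satisfy $\sum_i\nu_iy_i\phi(x_i)\ge v/(16\ell)=\vartheta\Lambda$.

**Step 2.** Put $Z_t=\sum_i\exp(-\vartheta y_iF_t(x_i)/\Lambda)$, and take $\nu_i$ proportional to the terms of $Z_{t-1}$. Since $|\phi|\le\Lambda$, Hoeffding's lemma gives

$$Z_t/Z_{t-1}\le e^{-\vartheta^2+\vartheta^2/2}.$$

Thus $Z_T\le ne^{-T\vartheta^2/2}<1$, so $y_iF_T(x_i)>0$ for all $i$.

**Step 3.** There are at most $(2K)^T$ sums of $T$ signed candidates, and this family is independent of the sample. A member with error above $t$ fits all $n$ points with probability at most $e^{-nt}$. A union bound with $t=(T\ln(2K)+\ln(1/\beta))/n$ proves the inequality. Finally, $T\le Cd\ell^4v^{-2}\ln n$. □

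### A.4. Proof of Proposition 2.7

**Proof.** (a) For $j=1,\dots,6$, let $z_j=1+j\rho/7$ and $y_j=(-1)^j$, and let $x_j$ be the unit vector along $(z_j,1,0,\dots,0)$. Take the uniform distribution on these six pairs.

For $z>0$, the expression $w_1z+w_2$ can change sign only at $z=|w_2/w_1|$. If $A$ is $\rho$-separated, no such ratio lies in $(1,1+\rho)$. So $z\mapsto F(z,1,0,\dots,0)$ is affine on that interval. It classifies both points correctly in at most one of the pairs $\{1,2\},\{3,4\},\{5,6\}$, which gives $\operatorname{err}(F)\ge1/3$.

Using disjoint smooth bumps, choose $f$ supported in $[1,2]$ with $f(z_j)=y_j$ and $|f''|\le C\rho^{-2}$. Then $f(z)=\int\sigma(z-b)f''(b)\,db$. On $u_1>0$, write $(u_1,u_2)=r(1,-b)$ and put

$$h(u)=2\sqrt{2\pi}\,(1+b^2)^{3/2}f''(b),$$

with $h=0$ elsewhere. Integrating out $r$ gives $\int h\,\sigma_{x_j}\,d\gamma=y_j/\sqrt{1+z_j^2}$. Since $\sup|h|\le C\rho^{-2}$, normalizing $h$ gives margin $c_3\rho^2$.

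(b) Discard the weights $u$ with $\max_i|u_i|>I\Delta$. By the Cauchy–Schwarz inequality, this changes $g$ by at most $(2de^{-I^2\Delta^2/2})^{1/2}\le\varepsilon/2$.

Round the coordinates of each remaining $u$ independently and without bias to neighboring grid points, obtaining $\hat u$. Given $u$, the variable $\xi=(\hat u-u)^\top x$ is centered and satisfies $\mathbb P[|\xi|>s]\le2e^{-2s^2/\Delta^2}$. With $t=u^\top x$,

$$0\le\mathbb E\,\sigma(t+\xi)-\sigma(t)\le\mathbb E\max\{|\xi|-|t|,0\}\le\int_{|t|}^\infty2e^{-2s^2/\Delta^2}ds.$$

The right side has integral $\Delta^2$ over $t\in\mathbb R$. Under $\gamma$, the variable $t$ has density at most $1/2$, so rounding costs at most $\Delta^2/2=\varepsilon/2$. The average of $C_g(u)\sigma(\hat u^\top x)$ over the retained weights and the rounding is a network in $\mathcal N(A)$, as required. □
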